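# Compressed Hypothesis Testing of Regular Independent Variables Is Sampling Plus Compressed Sensing of the Mean, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed hypothesis testing draws inferences about $n$ independent random variables from linear mixtures of their realizations. We determine what such mixtures are worth, up to polylogarithmic factors, when each variable has a density of variation at most one and sub-exponential tails of known scale $\sigma$. The distributions are otherwise unknown and may all differ.

For any $r\times n$ matrix $A$, we simulate the observation $AX$ within total variation distance $\delta$. The simulation uses $r\cdot\mathrm{poly}(\sigma,\log(n/\delta))$ non-adaptive samples of individual variables, and five noisy compressed sensing measurements of the mean vector, each of rank at most $r$. At least order $r\sigma^2$ samples are necessary. Conversely, mixed observations simulate such measurements of the mean with a similar overhead.

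The two models are therefore equivalent, up to this overhead, for every inference problem in which each matrix is fixed before its realization is measured. When the means are known, mixing saves no more than this factor over separate sampling. As an application, a semidefinite program gives the best inner conditional Chernoff information, truncated at one, for any finite family of such hypotheses, up to polynomial factors in $\sigma$ and logarithmic factors.

## I. Introduction

Many monitoring systems must learn about a large collection of random sources, such as link delays or signal levels in radio channels, from few measurements. Xu and Lai [1] proposed to find $k$ anomalous sources among $n$ by measuring linear mixtures of them. Each measurement sees a new realization, so the problem is a probabilistic version of compressed sensing. They bounded the number of measurements through Chernoff information, and gave Gaussian examples in which mixing beats separate sampling. They left open the best mixtures for general distributions, and the case of anomalies with different distributions. The later version [2] also asks about unknown anomalous distributions.

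Behind these problems lies one question: what can a mixture reveal that separate samples cannot? For two hypotheses on independent Gaussian variables, the examples in [1] show two behaviors. A difference in means is collected from all the variables at once, whereas a difference in variances is best detected by observing one variable.

We show that this contrast is general. Assume that the variables are independent and *regular*, meaning that their densities have bounded variation and their tails are sub-exponential of scale $\sigma$. Then $r$ simultaneous mixtures can be simulated from noisy linear measurements of the mean vector and $r\cdot\mathrm{poly}(\sigma,\log(n/\delta))$ samples of individual variables, with error $\delta$ (Theorem IV.1). The measurements of the mean can in turn be simulated from mixtures (Theorem V.1). Neither simulation knows the distributions. Procedures and lower bounds therefore pass between the two models for testing, estimation and any other task (Corollary V.2).

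The main difficulty is to keep the cost linear in $r$. A sample of about $r$ coordinates estimates the covariance of $AX$ in operator norm. However, a Gaussian vector with the sampled covariance has the wrong higher cumulants, including an excess fourth cumulant created by the sampling itself. We repair these cumulants on a second, sparser random set of coordinates. Each repair uses up some Gaussian variance. Since the first two moments already agree, rare large repairs use up less variance than is available.

The closest earlier results concern particular distributions, matrices or tasks. The explicit optimal mixtures in [1], [2] are for Gaussian variables. Durgin et al. [3] give algorithms that use several mixtures per realization. Ramesh, Murthy and Tyagi [4] analyze random matrices when the normal variables vanish identically, a case excluded here. The inequality of Zamir and Feder [5] bounds the divergence of $AX$ from a Gaussian law by a leverage-weighted sum over coordinates. It concerns one divergence and a Gaussian reference, and does not give a simulation. To our knowledge, no simulation of general linear sketches at nearly linear cost was known.

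We compare experiments in the sense of Le Cam [6], and borrow several tools:

- leverage score sampling [7], and a determinant argument as in [8];
- Lindeberg replacement, with a smooth component split off as in [9];
- moment matching under Gaussian smoothing [10];
- sampling from the positive part of a signed kernel, used in [11] for reductions between location models.

Section II describes the models, and Section III gives three lemmas. Sections IV and V present the two simulations. Section VI gives examples, including a lower bound on the cost. Section VII constructs near-optimal measurements, and Section VIII lists open questions.

## II. Mathematical Models

Let $X=(X_1,\dots,X_n)$ have independent real coordinates. Write $\mu=EX$, $\xi_i=X_i-\mu_i$ and $\|W\|_q=(E|W|^q)^{1/q}$. Fix a known $\sigma\ge1$. We call $X$ *regular* if the following hold for every $i$.

- **(R1)** $X_i$ has a density of variation at most $1$. For a smooth density $f$, this means $\int|f'|\le1$.
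- **(R2)** $\|\xi_i\|_q\le\sigma q$ for all $q\ge1$.

Condition (R1) fixes the unit of length, and the means are arbitrary. Log-concave laws with standard deviations in $[2,s]$ are regular with $\sigma=O(s)$. These include Gaussian, exponential and uniform laws. Any law satisfying (R2), even a discrete one, becomes regular with parameter $\sigma+1$ when standard Gaussian observation noise is added. The problem of [1] is the case in which $n-k$ variables have a density $f_1$ and the others have a density $f_2$.

We consider three kinds of observation, each using new independent randomness.

- A *mixed observation* is $AX$, for a chosen matrix $A$ with columns $a_1,\dots,a_n$.
- A *separate observation* is $X_i$, for a chosen index $i$.
- A *mean observation* is $A(\mu+Z)$, where $Z\sim N(0,I_n)$.

If $A$ has orthonormal rows, a mean observation is $A\mu+N(0,I)$. This is ordinary noisy compressed sensing of the deterministic vector $\mu$.

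The *cost* of an observation is the rank $r$ of its matrix, and a separate observation costs one. The model of [1] has $r=1$. We may assume that $A$ has $r\le n$ independent rows, and may multiply it on the left by any invertible matrix. Zero columns are ignored.

For an accuracy $\delta\in(0,1]$, put
$$K=\lceil C_0\log(2\sigma n/\delta)\rceil,\qquad b=2\lceil\sigma\rceil K^3,\qquad \Lambda=2Kb .$$
Here $C_0$ is an absolute constant, large enough that $K\ge10$ and $n^2\Lambda^6e^{-K}\le\delta$ always hold. Thus $\Lambda=O(\sigma\log^4(2\sigma n/\delta))$. We have not optimized the powers of $\Lambda$ below.

We write $d_{TV}$ for total variation distance. For a random pair $(U,V)$, the expression $U+N(0,V)$ adds noise that is Gaussian conditionally on the pair. The letter $c$ denotes positive absolute constants.

## III. Replacing One Random Variable at a Time

The first lemma changes the moments of a Gaussian variable in a prescribed way. Let $\phi$ be the $N(0,\eta)$ density, and let $\kappa=2K/\sqrt\eta$. For a polynomial $P(u)=\sum_kP_ku^k$ and a random variable $W$, define
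$$P\phi=\sum_kP_k(-1)^k\phi^{(k)},\qquad M_W(u)=\sum_{k=0}^K\frac{E W^k}{k!}u^k .$$

**Lemma III.1.**

(a) For $k\le4K$, we have $\|\phi^{(k)}\|_{L^1}\le\big(\int|\phi^{(k)}/\phi|^K\phi\big)^{1/K}\le\kappa^k$.

(b) If $\|W\|_{K+1}\le w$ and $j\le K$, then $\|E\phi^{(j)}(\cdot-W)-M_W\phi^{(j)}\|_{L^1}\le(w\kappa)^{K+1}\kappa^j$.

(c) Let $\hat P$ be a random polynomial of degree at most $K$, with no constant term, such that $\sum_k\|\hat P_k\|_K\kappa^k\le1/3$. Given $\hat P$, draw $U$ from the density proportional to the positive part of $(1+\hat P)\phi$. Then the density of $U$ is within $2\cdot3^{-K}$ of $(1+E\hat P)\phi$ in $L^1$.

**Proof.** Let $Z,Z'$ be independent standard normal variables. The Hermite polynomials satisfy $\mathrm{He}_k(x)=E(x+\sqrt{-1}\,Z')^k$. Hence, for $k\ge1$,
$$E|\mathrm{He}_k(Z)|^K\le E(Z^2+Z'^2)^{kK/2}\le(kK)^{kK/2}.$$
Since $|\phi^{(k)}(y)/\phi(y)|=\eta^{-k/2}|\mathrm{He}_k(y/\sqrt\eta)|$, this gives (a). Part (b) follows from (a) and Taylor's formula with integral remainder.

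For (c), write $(1+\hat P)\phi=(1+\psi)\phi$. This function integrates to one. If its negative part has mass $\beta$, its normalized positive part is at $L^1$ distance $2\beta$ from it. Now $(1+\psi)_-\le|\psi|^K$. By (a) and Minkowski's inequality, $E\beta\le E\int|\psi|^K\phi\le3^{-K}$. ∎

The second lemma represents a coordinate by a shift $U_i$ and a variance $V_i$. The variance may be negative, as long as the other coordinates make up for it.

**Lemma III.2.** Let $a_1,\dots,a_N\in\mathbb R^r$ satisfy $\sum a_ia_i^T\preceq I$. Let $\Gamma\succeq0$, and let $\nu,\eta_i>0$. For $t=0,1$, let $(U_i^t,V_i^t)$ be pairs of real random variables, independent across $i$, with $V_i^t\ge-\eta_i$. Assume that:

(i) $\Gamma+\sum_i(\min_tEV_i^t)\,a_ia_i^T\succeq\nu I$;

(ii) $|a_i|^2(\eta_i+|EV_i^t|)\le\nu/(100K)$ and $|a_i|^2E(V_i^t)^2\le\nu^2/(100K)$;

(iii) for each $i$, the two laws of $U_i^t+N(0,V_i^t+\eta_i)$ are within $\epsilon$ in $d_{TV}$.

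Define
$$\Sigma^t=\Gamma+\sum_iV_i^ta_ia_i^T,\qquad Y^t=\sum_ia_iU_i^t+N(0,\Sigma^t),$$
where $Y^t=0$ if $\Sigma^t$ is not positive semidefinite. Then $d_{TV}(Y^0,Y^1)\le N(\epsilon+re^{-K})$. Moreover, $\Sigma^t\succeq E\Sigma^t-\frac\nu4I$ with probability at least $1-re^{-K}$.

**Proof.** We use the matrix Bernstein inequality [12, Theorem 1.4]. If $B_i$ are independent centered symmetric $r\times r$ matrices with $\lambda_{\max}(B_i)\le R$ and $\|\sum EB_i^2\|\le v$, then
$$\Pr\Big(\lambda_{\max}\Big(\sum B_i\Big)\ge x\Big)\le r\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$
Take any subset of the indices, with either pair at each index, and put $B_i=(EV_i-V_i)a_ia_i^T$. By (ii), we may take $R=\nu/(100K)$ and $v=\nu^2/(100K)$. At $x=\nu/4$ the bound is at most $re^{-K}$. This proves the last assertion.

Now change the pairs from $t=0$ to $t=1$ one at a time. At index $j$, let $\Sigma_{-j}=\Gamma+\sum_{i\ne j}V_ia_ia_i^T$ be formed from the current pairs. By (i) and (ii), $E\Sigma_{-j}\succeq0.99\nu I$. Except with probability $re^{-K}$, we therefore have
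$$\Sigma_{-j}\succeq\tfrac\nu2I\succeq\eta_ja_ja_j^T .$$
Condition on the other pairs, and suppose that this event holds. The output is then the sum of
$$\sum_{i\ne j}a_iU_i+N(0,\Sigma_{-j}-\eta_ja_ja_j^T)$$
and the independent vector $a_j\big(U_j^t+N(0,V_j^t+\eta_j)\big)$. By (iii), changing $t$ moves its law by at most $\epsilon$. Summing over $j$ completes the proof. ∎

The third lemma collects the consequences of (R1).

**Lemma III.3.** Let $\xi$ have a density $f$ of variation at most $1$.

(a) $\operatorname{Var}\xi\ge1/3$.

(b) $d_{TV}(\xi,\xi+N(0,\lambda))\le\sqrt\lambda$.

(c) There is a pair $(U,V)$ with $0\le V\le1$, $EV\ge1/(64K)$ and $d_{TV}(\xi,U+N(0,V))\le2e^{-K}$.

**Proof.** We have $f\le1/2$. Among densities with this bound, the uniform density on an interval of length $2$ has the least variance, which gives (a). Part (b) follows from $\|f-f(\cdot-x)\|_{L^1}\le|x|$.

For (c), take $f$ right-continuous and put $g(x)=\inf_{|u|<1/4}f(x+u)$. The difference $f(x)-g(x)$ is at most the variation of $f$ on $(x-\frac14,x+\frac14)$. Hence $\int g\ge1/2$.

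Let $\tau=1/(32K)$, and let $T$ be $N(0,\tau)$ conditioned on $|T|<1/4$. Then $Eg(x-T)\le f(x)$. So $\xi$ is a mixture in which one component, of weight $\int g$, has the form $U+T$ with $T$ independent of $U$. Set $V=\tau$ on this component, and $(U,V)=(\xi,0)$ on the other. Removing the conditioning on $T$ costs at most $2e^{-1/(32\tau)}=2e^{-K}$. ∎

## IV. Simulating Mixed Observations

### A. Algorithm

Given $K+1$ separate observations $x_0,\dots,x_K$ of a variable with centered part $\xi$, define
$$\hat m_k=\prod_{l=1}^k(x_0-x_l),\qquad D=\frac{x_0-x_1}{\sqrt2}.$$
Conditioning on $x_0$ shows that $E\hat m_k=E\xi^k$. Also $ED^2=E\xi^2$. Let $z_k$ be the $k$-th moment of $N(0,1)$, so that $z_k\le k^{k/2}$. Hölder's inequality and (R2) give
$$\|\hat m_k\|_K\le b^k,\qquad \|z_kD^k\|_K\le b^k\qquad(1\le k\le K).\tag{4.1}$$

> **Algorithm 1: Simulating a Mixed Observation**
>
> **Data:** a matrix $A$ of rank $r$, and $\sigma,\delta$
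>
> **Result:** an approximate sample of $AX$
>
> 1. Put $\lambda=e^{-2K}$ and $L=\{1,\dots,n\}$. Write $Q=\lambda AA^T+\sum_{j\in L}a_ja_j^T$. While some $i\in L$ has $a_i^TQ^{-1}a_i>1/(2\Lambda^{10})$, delete it from $L$ and update $Q$. Then replace $A$ by $Q^{-1/2}A$, so that $Q=I$. This change is undone at the end.
>
> 2. For $i\in L$, put
> $$p_i=\Lambda^{10}|a_i|^2\le\tfrac12,\qquad p_i'=3p_i/\Lambda^9,\qquad\eta_i=\Lambda^8/p_i .$$
> Independently mark each $i\in L$ as a *variance index* with probability $p_i$, as a *correction index* with probability $p_i'$, and otherwise not at all. If more than $4r\Lambda^{10}$ indices are marked, output $0$.
>
> 3. Observe $X_i$ once for each $i\notin L$, and $K+1$ times for each marked $i$. Let $A_L$ be $A$ with the columns outside $L$ set to zero. Let $\bar Y$ be the average of five mean observations with matrix $A_L$.
>
> 4. For an unmarked $i\in L$, set $(U_i,V_i)=(0,0)$. For a variance index, set $(U_i,V_i)=(0,D^2/p_i)$. For a correction index, set $V_i=-\eta_i$, and draw $U_i$ as in Lemma III.1(c) with $\eta=\eta_i$ and
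> $$\hat P(u)=\frac1{p_i'}\sum_{k=3}^K\frac{\hat m_k-p_i^{1-k/2}z_kD^k}{k!}\,u^k .$$
>
> 5. Put $\Sigma=\lambda AA^T+\sum_{i\in L}V_ia_ia_i^T$. Output
> $$\sum_{i\notin L}a_iX_i+\bar Y+\sum_{i\in L}a_iU_i+N\big(0,\Sigma-\tfrac15A_LA_L^T\big),$$
> or $0$ if the last covariance is not positive semidefinite.

### B. Number of Samples

**Theorem IV.1.** Let $A$ have rank $r$. Algorithm 1 uses at most $r\Lambda^{11}$ separate observations and five mean observations of rank at most $r$, all chosen before any data are seen. For every regular $X$, its output is within $\delta$ of $AX$ in total variation.

If $\mu$ is known, a variant needs no mean observation and reads each variable at most once. It can then take all its data from one realization, and the guarantee extends to every mixture of regular laws with mean $\mu$.

**Proof.** *Number of observations.* Deleting $i$ multiplies $\det Q$ by $1-a_i^TQ^{-1}a_i\le\exp(-1/(2\Lambda^{10}))$. Throughout Step 1, $Q$ lies between $\lambda AA^T$ and $(1+\lambda)AA^T$. The number of deletions is thus at most
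$$2r\Lambda^{10}\log(1+1/\lambda)\le6Kr\Lambda^{10}.$$
The marked indices use at most $4(K+1)r\Lambda^{10}$ observations, so the total is at most $r\Lambda^{11}$.

Since $\sum_{i\in L}|a_i|^2\le r$, the expected number of marks is at most $2r\Lambda^{10}$. By the Chernoff bound, Step 2 stops the algorithm with probability at most $e^{-K}$. Below we define the pairs $(U_i,V_i)$ as if it never stopped, and add this probability to the error.

*One coordinate.* Fix $i\in L$ and drop the subscript. We claim that
$$d_{TV}\big(U+N(0,V+\eta),\ \xi+N(0,\eta)\big)\le2e^{-K}.\tag{4.2}$$
Note that $b\kappa/\sqrt p=\Lambda^{-3}$. By (4.1), the $k$-th numerator in $\hat P$ has $K$-norm at most $2p(b/\sqrt p)^k$. Consequently
$$\sum_k\|\hat P_k\|_K\kappa^k\le\frac{2p}{p'}\sum_{k\ge3}\frac{\Lambda^{-3k}}{k!}\le\frac13,$$
and Lemma III.1(c) applies. Let $g$ be the density of $U$ at a correction index.

Let $W$ equal $DZ/\sqrt p$ with probability $p$, where $Z$ is an independent standard normal variable, and let $W=0$ otherwise. Then $EW^k=p^{1-k/2}z_kED^k$ for $k\ge1$. The first two moments of $W$ agree with those of $\xi$, and so
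$$M_W+p'E\hat P=M_\xi .\tag{4.3}$$
By (R2), both $\|W\|_{K+1}$ and $\|\xi\|_{K+1}$ are at most $b/\sqrt p$.

Adding up the three cases in Step 4, the density of $U+N(0,V+\eta)$ is
$$E\phi(\cdot-W)+p'(g-\phi).$$
By Lemma III.1(b), (c) and (4.3), this is within $\Lambda^{-3(K+1)}+2\cdot3^{-K}$ of $M_\xi\phi$ in $L^1$. In turn, $M_\xi\phi$ is within $\Lambda^{-3(K+1)}$ of $E\phi(\cdot-\xi)$. This proves (4.2).

*All coordinates in $L$.* Apply Lemma III.2 with $\Gamma=\lambda AA^T$ and $\nu=1/(64K)$. For $t=0$, take the pairs that Lemma III.3(c) gives for the variables $\xi_i$. For $t=1$, take the pairs of the algorithm. By (4.2), condition (iii) holds with $\epsilon=4e^{-K}$.

For the pairs of the algorithm, $EV=\operatorname{Var}\xi-3/\Lambda$. Lemma III.3(a) and (R2) give $\frac14\le EV\le\Lambda^2$. Since $\Gamma+\sum_{i\in L}a_ia_i^T=I$, condition (i) follows. Also
$$EV^2=\frac{ED^4}{p}+p'\eta^2\le\frac{\Lambda^8}{p}.$$
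Recall that $|a|^2=p/\Lambda^{10}$. For both kinds of pair, the two left sides in (ii) are at most $2\Lambda^{-2}$ and $\Lambda^{-2}$ respectively. These bounds suffice because $\Lambda\ge4K^4$ and $K\ge10$.

The lemma now gives $d_{TV}(Y^0,Y^1)\le n(4+r)e^{-K}$. Since $E\Sigma\succeq\frac14I$, it also gives $\Sigma\succeq\frac15I$, except with probability $re^{-K}$.

*The output.* By Lemma III.3(b), the law of $AX$ is within $ne^{-K}$ of that of
$$A\big(X+N(0,\lambda I_n)\big)=\sum_{i\notin L}a_iX_i+A_L\mu+\Big[\sum_{i\in L}a_i\xi_i+N(0,\Gamma)\Big].$$
The bracket is within $2ne^{-K}$ of $Y^0$, by Lemma III.3(c).

On the other side, $\bar Y=A_L\mu+N(0,\frac15A_LA_L^T)$ and $A_LA_L^T\preceq I$. Whenever $\Sigma\succeq\frac15I$, Step 5 therefore has exactly the conditional law of $\sum_{i\notin L}a_iX_i+A_L\mu+Y^1$, given the pairs. The total error is at most
$$(7n+nr+r+1)e^{-K}\le10n^2e^{-K}\le\delta .$$

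*Known mean.* One observation now gives a sample of $\xi$. Use $\hat m_k=\xi^k$ and $D=\xi$, which satisfy all the identities and bounds used above. Replace $\bar Y$ by $A_L\mu$, and use the covariance $\Sigma$ in Step 5. The resulting map from one realization to the output does not depend on the law of $X$. The claim about mixtures follows from convexity of $d_{TV}$. ∎

The last statement covers dependent variables that are regular and independent given a hidden state, provided that the state does not change their means.

## V. Simulating Mean Observations

### A. Algorithm

To go in the other direction, we remove the non-Gaussian fluctuations from a mixed observation. This calls for an unbiased estimate of the series $1/M_\xi$.

Take $K$ independent batches, each of $K+1$ separate observations of one variable. From batch $j$, form
$$\hat R_j(u)=-\sum_{k=2}^K\frac{\hat m_k}{k!}u^k,$$
so that $E\hat R_j=1-M_\xi$. Let $\hat G$ be the part of degree at most $K$ of $\sum_{l=1}^K\hat R_1\cdots\hat R_l$, and put $G=E\hat G$. Summing the geometric series gives
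$$M_\xi(1+G)\equiv1\pmod{u^{K+1}}.\tag{5.1}$$
An integer $k$ has at most $2^k$ compositions. By independence and (4.1),
$$\hat G_0=\hat G_1=0,\qquad\|\hat G_k\|_K\le(2b)^k.\tag{5.2}$$

> **Algorithm 2: Simulating a Mean Observation**
>
> **Data:** a matrix $A$ with $AA^T=I_r$, and $\sigma,\delta$
>
> **Result:** an approximate sample of $A\mu+N(0,I_r)$
>
> 1. Put $p_i=|a_i|^2$ and $\eta_i=\Lambda^4/p_i$. For each of $\Lambda^5$ rounds, independently mark each $i$ with probability $p_i$. If there are more than $2r\Lambda^5$ marks in all, output $0$.
>
> 2. In each round, take one mixed observation $AX$. For each marked $i$, compute $\hat G$ from new separate observations of $X_i$. Draw $U_i$ as in Lemma III.1(c), with $\eta=\eta_i$ and $\hat P=\hat G/p_i$. The result of the round is
> $$AX+\sum_{i\text{ marked}}a_iU_i+N\Big(0,\ \Lambda^5I-\sum_{i\text{ marked}}\eta_ia_ia_i^T\Big).$$
> If the covariance is not positive semidefinite, the round fails and returns $0$.
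>
> 3. Output the average of the results.

### B. Number of Samples

**Theorem V.1.** Algorithm 2 uses at most $\Lambda^5$ mixed observations with matrix $A$ and at most $r\Lambda^6$ separate observations, all chosen before any data are seen. If the coordinates of $X$ are independent and satisfy (R2), its output is within $\delta$ of a mean observation in total variation.

**Proof.** There are at most $2K(K+1)r\Lambda^5\le r\Lambda^6$ separate observations. The expected number of marks is $r\Lambda^5$, so Step 1 stops the algorithm with probability at most $e^{-K}$.

Fix a round and a coordinate, and put $\theta=b\kappa=\sqrt p/\Lambda$. By (5.2),
$$\sum_k\|\hat P_k\|_K\kappa^k\le\frac1p\sum_{k\ge2}(2\theta)^k\le\frac8{\Lambda^2}\le\frac13 .$$
Let $\xi$ be the centered value of this coordinate in the mixed observation. Define $(U^1,V^1)=(\xi+U,-\eta)$ if the coordinate is marked, and $(U^1,V^1)=(\xi,0)$ otherwise. Let $(U^0,V^0)=(0,0)$.

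We compare the density of $U^1+N(0,V^1+\eta)$ with $\phi$ in $L^1$, in three steps.

1. By Lemma III.1(c), this density is within $2\cdot3^{-K}$ of the convolution of $(1+G)\phi$ with the law of $\xi$.
2. By Lemma III.1(b) and (5.2), that convolution is within $\theta^{K+1}\sum_{j\ge0}(2\theta)^j\le2\theta^{K+1}$ of $M_\xi(1+G)\phi$.
3. By (5.1), the polynomial $M_\xi(1+G)-1$ has terms only in degrees $k=K+1,\dots,2K$. Its coefficients have absolute value at most $2(2b)^k$. By Lemma III.1(a), it contributes at most $4(2\theta)^{K+1}$.

Thus condition (iii) of Lemma III.2 holds with $\epsilon=2e^{-K}$.

Take $\Gamma=\Lambda^5I$ and $\nu=\Lambda^5/2$. We have $EV^1=-\Lambda^4$, which gives (i). The left sides in (ii) are at most $2\Lambda^4$ and $\Lambda^8$, so (ii) holds because $\Lambda\ge400K$.

Unless it fails, the round returns $A\mu+Y^1$. The lemma compares $Y^1$ with $N(0,\Lambda^5I)$, and bounds the probability of failure by $re^{-K}$. Each round is therefore within $4n^2e^{-K}$ of $A\mu+N(0,\Lambda^5I)$. The average of $\Lambda^5$ independent vectors with the latter law is $A\mu+N(0,I)$. The total error is at most $(4n^2\Lambda^5+1)e^{-K}\le\delta$. ∎

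The two theorems give the equivalence. A *procedure* chooses each observation using the earlier ones, and produces an arbitrary output.

**Corollary V.2.** Let Model I allow mixed observations, and let Model II allow separate observations and mean observations. Compute $\Lambda$ with accuracy $\delta/m$. Any procedure of total cost at most $m$ in either model can be converted into one of cost at most $m\Lambda^{12}$ in the other. For every regular $X$, the two outputs are within $\delta$ in total variation.

Non-adaptive procedures remain non-adaptive. If $\mu$ is known, the procedure obtained in Model II needs only separate observations.

**Proof.** A separate observation is a mixed observation of rank one. Replace every other observation by its simulation, and couple the two procedures one observation at a time. There are at most $m$ observations, each contributing error at most $\delta/m$. Costs are multiplied by at most $\Lambda^{11}+5$ in one direction and $\Lambda^6+\Lambda^5$ in the other. ∎

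In particular, when the normal and anomalous laws are regular and have a common known mean, mixing saves at most a factor $\Lambda^{12}$ in any problem.

## VI. Examples of What Mixing Can and Cannot Save

### A. Example 1: a shift of all the means

Suppose that the variables are either all $N(0,1)$ or all $N(10/\sqrt n,1)$. One observation of their sum distinguishes these hypotheses with error below $0.01$. Each separate observation has Kullback–Leibler divergence $50/n$, so $\Omega(n)$ of them are needed. Thus mean observations cannot be removed from Theorem IV.1.

### B. Example 2: one variable with a large variance

Let $\sigma^2\ge2$ be an integer and let $n=r\sigma^2$. Divide the variables into $r$ equal blocks, and let $A$ sum each block. Under $P_0$, all variables are $N(0,1)$. Under $P_j$, the variable $X_j$ is $N(0,\sigma^2)$ instead. All these laws are regular and have mean zero.

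Passing from $P_0$ to $P_j$ multiplies the variance of one block sum by at least $3/2$. The two laws of $AX$ are therefore at distance at least $0.09$. A simulator with accuracy $0.02$ must read $X_j$ with probability at least $0.05$ under $P_0$, since otherwise its two output laws would be too close.

Summing over $j$, the simulator needs at least $0.05\,r\sigma^2$ separate observations, however many mean observations it takes. The linear dependence on $r$, and a polynomial dependence on $\sigma$, are thus necessary. Letting $\sigma$ grow shows that (R2) cannot be dropped. Dividing all variables by $\sigma$ shows the same for (R1).

### C. Example 3: $k$ anomalous variables among $n$

Let $f_1,f_2$ be regular densities whose means differ by $d$, and let $n\ge\max(2k,16)$. Suppose that an adaptive procedure using mixed observations of total cost at most $m$ identifies every set of $k$ anomalies with probability at least $3/4$. We show that
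$$m\ge\frac{c\,n}{\Lambda^{11}+d^2},$$
where $\Lambda$ is computed with accuracy $1/(8n)$. After the simulation, the argument is a standard change of measure, as in adaptive sensing [13].

We may assume that $m\le n$. Replace each observation by Algorithm 1, so that the success probability is at least $5/8$. Fix $k-1$ anomalies, leaving $n'\ge n/2$ candidates for the last. Let $P_j$ be the law of the data when the last anomaly is $j$, and let $P_0$ be the law when it is absent. Under $P_0$, a candidate is named with average probability at most $1/8$. Hence the average of $d_{TV}(P_0,P_j)$ is at least $1/2$.

Under $P_0$, let $\pi_j$ be the probability of reading $X_j$. Let $t_j$ be the expectation of $\sum\Pi_{jj}$, where $\Pi$ runs over the projections onto the row spaces of the mean observations. Then $\sum\pi_j\le m\Lambda^{11}$ and $\sum t_j\le5m$.

Changing only the mean observations to those of $P_j$ moves the law by at most $|d|\sqrt{t_j}/2$, by Pinsker's inequality. Changing the separate observations next moves it by at most $\pi_j+|d|\sqrt{t_j}/2$. Averaging over $j$ gives
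$$\frac12\le\frac{m\Lambda^{11}}{n'}+|d|\sqrt{\frac{5m}{n'}},$$
which proves the bound. For fixed regular $f_1$ and $f_2$, mixing therefore cannot reduce the cost to $n^{1-\epsilon}$ for any fixed $\epsilon>0$.

## VII. Characterization of Near-Optimal Measurements

Let $\mathcal H$ be a finite family of at least two distinct regular product laws. A *design* is a probability distribution on $r\times n$ matrices. Following [1], the *inner conditional Chernoff information* of two hypotheses is the Chernoff information between their joint laws of $(A,AX)$. Let $E^*$ be the supremum, over designs, of its minimum over distinct pairs in $\mathcal H$.

Write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. For a pair of hypotheses, let $\Delta$ be the difference of their mean vectors, and let $h_i^2$ be the value of $h^2$ for their $i$-th marginals. Consider the semidefinite program
$$S=\max_{\substack{0\preceq\Omega\preceq I\\ \operatorname{tr}\Omega\le r}}\ \min_{P\ne P'\in\mathcal H}\Big[\Delta^T\Omega\Delta+\sum_i\Omega_{ii}h_i^2\Big].$$
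Put $s=\min(S,1)$. Taking $\Omega=(r/n)I$ shows that $s>0$.

**Theorem VII.1.** With $\Lambda$ computed at accuracy $s$,
$$c\,s/\sigma^2\le\min(E^*,1)\le\Lambda^{12}s .$$
The lower bound is attained by the following design, built from an optimal $\Omega$.

- With probability $1/2$, draw $r$ independent rows from $N(0,\Omega)$.
- Otherwise draw $r$ independent rows, each equal to the $i$-th coordinate vector with probability $\Omega_{ii}/r$, and to zero with the remaining probability.

**Proof.** Recall that $h$ is a metric and that $h^2\le d_{TV}$. Also, $h^2$ is subadditive on products and does not increase under processing. The Chernoff information $C$ satisfies
$$-\log(1-h^2)\le C\le-2\log(1-h^2),$$
where the second inequality is Cauchy–Schwarz. Hence $h^2\le\min(C,1)\le4h^2$.

*Upper bound.* Fix a design, and run Algorithm 1 with $\delta=s$. Let $N_i$ be the number of observations of $X_i$, and let $\Pi$ project onto the row space of $A_L$. Given $A$ and the marks, the data of the algorithm satisfy
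$$h^2\le\sum_iN_ih_i^2+\tfrac58\Delta^T\Pi\Delta .$$
We have $N_i\le K+1$ and $\sum N_i\le r\Lambda^{11}$. The matrix $E[\operatorname{diag}(N_i)+\Pi]/(2\Lambda^{11})$ is therefore feasible. For some pair of hypotheses, the simulated joint laws thus have $h^2\le2\Lambda^{11}S$.

By the triangle inequality, the true joint laws have $h^2\le3(2\Lambda^{11}S+2s)$. Hence $\min(C,1)\le\Lambda^{12}S$. This proves the upper bound when $S\le1$, and it is trivial otherwise.

*Lower bound.* Fix a pair of hypotheses. Put $x=\Delta^T\Omega\Delta$ and $y=\sum_i\Omega_{ii}h_i^2$, so that $x+y\ge S$. The value of $h^2$ for the joint laws is the average over $A$ of its value given $A$.

The coordinate rows observe $X_i$ with probability at least $\Omega_{ii}/2$. Multinomial counts are negatively associated [14]: the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of their expectations. Therefore these rows give
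$$Eh^2\ge1-\prod_i\big(1-\tfrac12\Omega_{ii}h_i^2\big)\ge\tfrac14\min(y,1).$$

For the Gaussian rows $g_1,\dots,g_r$, we may assume that $x>0$. Put $a=\sum_j\langle g_j,\Delta\rangle g_j$, and note that $\langle a,X\rangle$ can be computed from $(A,AX)$. The variable $\langle a,\Delta\rangle/x$ has the $\chi_r^2$ law. Since $\Omega^2\preceq\Omega$,
$$E|a|^2=rx\operatorname{tr}\Omega+r(r+1)|\Omega\Delta|^2\le3r^2x .$$
By the Paley–Zygmund inequality, $\langle a,\Delta\rangle\ge rx/4$ with probability at least $3/16$. By Markov's inequality, $|a|^2>48r^2x$ with probability at most $1/16$. So, with probability at least $1/8$, the two means of $\langle a,X\rangle/|a|$ differ by at least $\sqrt{x/768}$. Its variance is at most $4\sigma^2$ under each hypothesis.

Two densities $f,f'$ with variances at most $v$ and means at distance $\theta$ have $h^2\ge\theta^2/(8v+2\theta^2)$. To see this, let $u_0$ be the midpoint of the means, and apply Cauchy–Schwarz to
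$$\int(u-u_0)\big(\sqrt f-\sqrt{f'}\big)\big(\sqrt f+\sqrt{f'}\big)\,du .$$
The Gaussian rows thus give $Eh^2\ge c\min(x,1)/\sigma^2$. Averaging the two parts of the design completes the proof. ∎

For two hypotheses, $S$ is within a factor of two of $|\Delta|^2$ plus the sum of the $r$ largest $h_i^2$. All the differences in means contribute, while other differences contribute through only $r$ coordinates.

## VIII. Conclusion

For regular independent variables, mixed observations are equivalent to separate observations together with noisy compressed sensing of the mean vector. The equivalence holds for every inference problem, needs no knowledge of the distributions beyond $\sigma$, and loses a factor polynomial in $\sigma$ and in logarithms. It also yields near-optimal mixtures for general finite families of regular hypotheses.

The following questions are not settled here.

- What is the true overhead? Our powers of $\Lambda$ are large, and the lower bound is only of order $r\sigma^2$.
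- Does the equivalence hold when the rows of $A$ are chosen adaptively while measuring a single realization? Our procedures adapt only between realizations.
- Is the outer conditional Chernoff information of [1] described by a similar program? A simulation in total variation does not control it.
- Which forms of dependence, beyond hidden states that preserve the means, allow a similar simulation?
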